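# INTERIOR PATH FOLLOWING FOR SAMPLING AND VOLUME: NEARLY CUBIC OPERATION COUNTS FOR POLYTOPES

Claude

*Autonomous unpublished manuscript*

We give randomized algorithms for a polytope in standard form with $n$ variables, dimension $d$, integer data of size $L$ and a strictly positive point. Operations are counted in exact real arithmetic with elementary functions. An initialization takes $O(n^3L)+\tilde O(n^2d)$ expected operations and succeeds with high probability. After it, the volume can be estimated to relative error $\varepsilon$ in $\tilde O(nd^2/\varepsilon^2)$ operations, and nearly uniform, nearly uncorrelated points can be generated in $\tilde O(nd)$ amortized expected operations each. At fixed accuracy, and up to logarithmic factors, the volume thus obeys the bound that Monteiro and Adler proved for solving one linear program.

*Key words:* Interior-point methods, path following, polytopes, volume, random sampling, billiards.

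## 1. Introduction

Let

$$P=\{x\in\mathbb R^n;\ Ax=b,\ x\ge0\}$$

be the feasible region of a linear program, where $A$ is an $m\times n$ matrix of rank $m$ and the data are integers of size $L$. Suppose that $P$ is bounded and contains a strictly positive point, so that its dimension is $d=n-m$. Monteiro and Adler [23, 24] optimize a linear function over $P$ in $O(n^3L)$ operations. They follow the central path, on which the duality gap is exactly $n\mu$, and multiply $\mu$ by $1-\delta/\sqrt n$ at each iteration. We show that essentially the same number of operations suffices to draw a nearly uniform point of $P$ and to approximate its volume.

The first polynomial algorithm for approximating the volume is due to Dyer, Frieze and Kannan [7]. Later work has followed two lines. The first uses membership tests. Cousins and Vempala [6] need $\tilde O(d^3)$ tests for a well-rounded body. Jia, Laddha, Lee and Vempala [13] include the rounding, and obtain about $nd^{3.7}$ operations for a polytope. Once the body is in isotropic position, a sample takes $\tilde O(d^2)$ steps of the ball walk, and Mangoubi and Vishnoi [22] reduced the amortized cost of a step to about $n$ operations.

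The second line uses the metric of a barrier function, and began with the Dikin walk of Kannan and Narayanan [15]. Lee and Vempala [20] approximate the volume in $\tilde O(nd^{2/3})$ steps, each involving a matrix inversion. For $d$ proportional to $n$ this gives about $n^{\omega+5/3}\ge n^{11/3}$ operations, where $\omega$ is the exponent of matrix multiplication. Gatmiry, Kelner and Vempala [9] sample in $\tilde O(n^{1/3}d^{4/3})$ steps. The recent preprints of Kook [17] and of Gu, Shi, Tian and Yang [12] continue this line; we have not made a term-by-term comparison with them.

Our results are collected in Theorem 5.1. After an initialization of $O(n^3L)+\tilde O(n^2d)$ expected operations, which succeeds with high probability, we obtain

- the volume, to relative error $\varepsilon$, in $\tilde O(nd^2/\varepsilon^2)$ operations;
- independent, nearly uniform points in $\tilde O(nd^{1.5})$ expected operations each;
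- nearly uncorrelated, nearly uniform points in $\tilde O(nd)$ amortized expected operations each.

Up to logarithms, the last bound is the cost of evaluating $n$ dense inequalities at a single point of $\mathbb R^d$.

An *operation* is an exact arithmetic operation or comparison on real numbers, the evaluation of an elementary function, or the drawing of a uniform random number. The notation $\tilde O$ hides a fixed power of the logarithms of $n$, of the inverse error tolerances and of the radius $R$ defined below. It hides no dependence on $L$.

The algorithm follows a path of distributions, and a billiard trajectory takes the place of the Newton step. Its components have the following origins. The path is the Gaussian cooling of [6], with a schedule of the kind studied by Kook and Vempala [18]. Billiard samplers were proposed by Gryazina and Polyak [11] and by Pakman and Paninski [25]. Chevallier, Pion and Cazals [4] used them in practical volume computations, and Chalkis et al. [3] implemented a reflection in $O(n)$ operations. Eberle and Lörler [8] proved that such dynamics, in a smooth convex domain, relax in a time of the order of the square root of the Poincaré constant. Theorem 4.1 is a version of their result for polytopes, with a direct proof. Rounding in stages with few samples is an idea of [13].

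What is new, to our knowledge, is the operation count, which rests on three observations. A duality gap identity limits the billiard to $d$ collisions per unit of time. The entire path can be traversed in billiard time $\tilde O(R)$, where $R$ is the root mean square radius of the body. Finally, one run of the Monteiro–Adler algorithm gives coordinates with $R=O(n)$, and this is already enough to pay for the remaining rounding.

Section 2 introduces the path and the billiard, and Section 3 states the algorithm. Section 4 analyzes it. Section 5 constructs the coordinates and proves the final bounds. Section 6 discusses their scope.

## 2. Theoretical background

As in [23], $e$ is the vector of ones and $X=\operatorname{diag}(x)$. The norm $\|\cdot\|$ is the Euclidean, operator or $L^2$ norm according to its argument, and $\|\cdot\|_F$ is the Frobenius norm.

**Assumption 2.1.** (a) $P$ contains a point $x>0$. (b) $P$ is bounded. (c) $\operatorname{rank}(A)=m$ and $d=n-m\ge2$.

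Apart from $d\ge2$, these are the assumptions of [23] for the objective $c=0$.

A *chart* consists of a strictly positive point $x^0\in P$ and an $n\times d$ matrix $G$ such that $u\mapsto X^0(e-Gu)$ maps $\mathbb R^d$ bijectively onto $\{x;\ Ax=b\}$. In a chart, $P$ becomes

$$K=\{u\in\mathbb R^d;\ g_i^{\rm T}u\le1,\ i=1,\dots,n\},$$

where the $g_i^{\rm T}$ are the rows of $G$. The $d$-dimensional volume of $P$ is $\det(G^{\rm T}(X^0)^2G)^{1/2}\operatorname{vol}K$.

In the *Dikin chart* at $x^0$, the columns of $G$ are an orthonormal basis of the null space of $AX^0$. Then $GG^{\rm T}$ is the projection matrix of the Newton step at a central point $x^0$, and

$$\|g_i\|\le1,\qquad \|u\|=\|(X^0)^{-1}x-e\|. \tag{2.1}$$

Put $q(u)=\|u\|^2/2$. For $\beta\ge0$ define

$$\Phi(\beta)=\ln\int_K\exp(-\beta q)\,du,\qquad \rho_\beta=\exp(-\beta q-\Phi(\beta)).$$

We write $\rho_\beta$ also for the distribution on $K$ with this density, and $\mathbb E_\beta$ for its expectation. Our path is $\beta\mapsto\rho_\beta$. It ends at the uniform distribution $\rho_0$, and $\Phi(0)=\ln\operatorname{vol}K$.

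Let $S=\mathbb E_0\,uu^{\rm T}$. For $R\ge1$, a chart is *$R$-round* if $\|g_i\|\le1$ for all $i$ and $\operatorname{tr}S\le R^2$. Let $C_\beta$ be the least constant such that $\operatorname{Var}_\beta f\le C_\beta\,\mathbb E_\beta\|\nabla f\|^2$ for all $f\in H^1(K)$. We use the following published facts.

**Proposition 2.1.** *Suppose that $\operatorname{tr}S\le R^2$.*

(a) *$C_\beta\le1/\beta$ for $\beta>0$* (Brascamp and Lieb [2]).

(b) *$C_0\le\kappa\|S\|$, where $\kappa=c_0\ln d\ge1$ and $c_0$ is an absolute constant* (Klartag [16]).

(c) *$\|u\|\le(d+2)R$ on $K$* [14, Theorem 4.1], *and $\rho_0\{\|u\|>tR\}\le\exp(1-t)$ for $t>1$* [21, Lemma 5.17].

(d) *If an affine function $\xi$ is nonnegative on $K$, then $\mathbb E_0\xi^2\le2(\mathbb E_0\xi)^2$* (Berwald [1]).

The path carries dual variables. For each facet $F$ of $K$, choose one row $i$ defining it and put $z_i=\|g_i\|^{-1}\int_F\rho_\beta\,da$, where $da$ is surface measure. Put $z_i=0$ for all other rows. Let $\nu$ denote the outer unit normal.

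**Proposition 2.2.** *For every $\beta\ge0$,*

$$e^{\rm T}z=d-\beta\,\mathbb E_\beta\|u\|^2. \tag{2.2}$$

*In particular, $e^{\rm T}z\le d$ and $\beta\,\mathbb E_\beta\|u\|^2\le d$.*

**Proof.** The divergence of the field $\rho_\beta u$ is $(d-\beta\|u\|^2)\rho_\beta$. On the facet defined by row $i$ we have $u^{\rm T}\nu=1/\|g_i\|$. Apply the divergence theorem. □

For $\beta=0$ the divergence theorem also gives $G^{\rm T}z=0$. Then $(X^0)^{-1}z$ is a feasible dual slack for $c=0$, and its duality gap with every $x\in P$ equals $d$. So (2.2) is the counterpart of the identity $x^{\rm T}z=n\mu$ in [23].

The *billiard* with parameter $\beta$ moves inside $K$ according to $\dot u=v$, $\dot v=-\beta u$. On reaching the facet defined by row $i$, its velocity becomes

$$v-2\,\frac{g_i^{\rm T}v}{\|g_i\|^2}\,g_i. \tag{2.3}$$

Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$. Give $\Omega=K\times\mathbb R^d$ the probability density $\rho_\beta(u)\gamma(v)$. Let $\Sigma$ be the set of states $(u,v)$ with $u$ in the relative interior of a facet and $v^{\rm T}\nu<0$. Give $\Sigma$ the finite measure $d\sigma=|v^{\rm T}\nu|\rho_\beta\gamma\,da\,dv$.

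**Proposition 2.3.** *For almost every initial state the billiard is defined for all times, with finitely many collisions in each bounded interval. It preserves the measure on $\Omega$ and is reversed by $v\mapsto-v$. For a measurable $\psi\ge0$ on $\Sigma$, the sum of $\psi$ over the collisions in $[0,t]$ has expectation $t\int\psi\,d\sigma$.*

**Proof.** This is the classical construction of a billiard flow (cf. [5, Chapter 6]). The free motion preserves the density $\rho_\beta\gamma$. States whose free orbit never meets $\partial K$ form an invariant set without collisions. States whose free orbit is tangent to a facet, or meets a face of dimension at most $d-2$, lie in finitely many smooth images of sets of dimension $2d-1$. They therefore form a null set.

Almost every other state is described by the state $\xi\in\Sigma$ after its last collision and the time $s$ elapsed since. In these coordinates the measure is $d\sigma\,ds$. The free motion preserves flux through transversal hypersurfaces, and so does (2.3). Hence the map from one collision to the next is almost everywhere defined, is invertible and preserves $\sigma$.

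Since $\sigma$ is finite, Poincaré recurrence shows that the times between collisions have an infinite sum almost everywhere. The billiard is thus the suspension flow over the collision map, which gives the invariance and the formula. Reversibility follows from the equations of motion. □

**Corollary 2.1.** *The expected number of collisions in $[0,t]$ is at most $td\max_i\|g_i\|$.*

**Proof.** We have $\sigma(\Sigma)=(2\pi)^{-1/2}\sum_i\|g_i\|z_i$. Use Proposition 2.2. □

## 3. The algorithm

A *$(\beta,\tau)$-flight* from $u\in K$ is the following random move. Draw $v$ with density $\gamma$, and independently draw an exponential time $t$ with mean $\tau$. Run the billiard from $(u,v)$ for time $t$ and return its position.

The matrix $GG^{\rm T}$ is computed once for each chart, in $O(n^2d)$ operations, and is regarded as part of the chart. A flight first forms $Gu$ and $Gv$ in $O(nd)$ operations. The next collision occurs at the least $s>0$ for which some $i$ satisfies

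$$(Gu)_i\cos(\sqrt\beta\,s)+(Gv)_i\,\frac{\sin(\sqrt\beta\,s)}{\sqrt\beta}=1.$$

For $\beta=0$ the equation is $(Gu)_i+s(Gv)_i=1$. Each of these $n$ equations is solved in closed form. Advancing $u$, $v$, $Gu$ and $Gv$ takes $O(n)$ operations, and (2.3) changes $Gv$ by a multiple of one column of $GG^{\rm T}$.

A collision therefore costs $O(n)$ operations. By Corollary 2.1, a flight whose starting point has law $\rho_\beta$ has expected cost

$$O\big(nd\,(1+\tau\max_i\|g_i\|)\big). \tag{3.1}$$

Suppose that an $R$-round chart is given. Let the integer $p$ and the number $\delta$ satisfy

$$p\ge\ln n,\qquad 0<\delta\le\frac1{2p}. \tag{3.2}$$

**Algorithm 3.1.**

*Step 0:* Set $\beta_0:=4p$, $Y:=\frac d2\ln(2\pi/\beta_0)$ and $k:=0$. Draw $u^0$ from the Gaussian law $N(0,I/\beta_0)$. If $u^0\notin K$, halt.

*Step 1:* Set $D_k:=\min(d,\beta_kR^2)$. If $D_k\le4\delta^2$, go to Step 3.

*Step 2:* Set $\beta_{k+1}:=\beta_k(1-\delta/\sqrt{D_k})$ and $Y:=Y+(\beta_k-\beta_{k+1})\,q(u^k)$. Obtain $u^{k+1}$ from $u^k$ by $4p$ successive $(\beta_{k+1},\beta_{k+1}^{-1/2})$-flights. Increase $k$ by one and return to Step 1.

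*Step 3:* Set $\beta_{k+1}:=0$. Obtain $u^{k+1}$ from $u^k$ by $4p$ successive $(0,\sqrt\kappa R)$-flights. Return the point $u^{k+1}$ and the volume estimate $\exp Y$.

The sequence $(\beta_k)$ is deterministic. We let $N$ be the value of $k$ at Step 3, and put $\Delta_k=\beta_k-\beta_{k+1}$ and $\eta=\exp(-p)$. A halted run returns the point $0$ and an arbitrary estimate. Rare long runs are handled by the following consequence of Markov's inequality.

**Lemma 3.1.** *Let an event $\mathcal E$ have probability at least $1-\varepsilon/2$, and let the cost of a procedure satisfy $\mathbb E[\mathrm{cost}\cdot1_{\mathcal E}]\le W$. Halt the procedure after $2W/\varepsilon$ operations. Then its expected cost is at most $2W$. With probability at least $1-\varepsilon$, the event $\mathcal E$ occurs and the procedure finishes.* □

## 4. Convergence results

We first state the contraction property of a flight and derive the complexity of Algorithm 3.1 from it. Its proof closes the section.

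**Theorem 4.1.** *In any chart, let $\tau^2\ge C_\beta$, and let $T$ be the transition operator of a $(\beta,\tau)$-flight. Then $T$ is self-adjoint on $L^2(\rho_\beta)$, and*

$$\|Tf\|\le\tfrac34\|f\|\quad\text{whenever }\mathbb E_\beta f=0.$$

By Proposition 2.1, the theorem applies to every flight of Algorithm 3.1. Hence the $4p$ flights of an iteration contract functions of mean zero by a factor $(3/4)^{4p}\le\eta$. The next result shows that this restores closeness to the path.

**Proposition 4.1.** *Let the chart be $R$-round and let (3.2) hold. For $0\le k\le N$, let $\xi$ have law $\rho_{\beta_k}$, let $\xi'$ result from $\xi$ by the flights of iteration $k$, and put $r_k=\rho_{\beta_k}/\rho_{\beta_{k+1}}$.*

(a) *$\Pr\{r_k(\xi)>3\}\le3\eta$.*

(b) *For measurable $\varphi,\psi:K\to[0,1]$,*

$$\big|\mathbb E\,\varphi(\xi)\psi(\xi')-\mathbb E_{\beta_k}\varphi\cdot\mathbb E_{\beta_{k+1}}\psi\big|\le\eta.$$

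(c) *If $k<N$, then $\operatorname{Var}(\Delta_kq(\xi))\le4\delta^2$ and*

$$0\le\Phi(\beta_{k+1})-\Phi(\beta_k)-\Delta_k\mathbb E\,q(\xi)\le2\delta^2.$$

*Moreover, $0\le\Phi(0)-\Phi(\beta_N)\le2\delta^2$.*

**Proof.** We have $\Phi'(\beta)=-\mathbb E_\beta q$ and $\Phi''(\beta)=\operatorname{Var}_\beta q\ge0$. Thus $\mathbb E_\beta\|u\|^2\le\mathbb E_0\|u\|^2\le R^2$. Propositions 2.1(a) and 2.2 give

$$\Phi''(\beta)\le\beta^{-1}\mathbb E_\beta\|u\|^2\le\min(d,\beta R^2)/\beta^2.$$

Let $k<N$. Then $\beta_{k+1}>\beta_k/2$, and

$$\Phi''\le4D_k/\beta_k^2=4\delta^2/\Delta_k^2\quad\text{on }[\beta_k/2,\infty).$$

This bound and Taylor's formula prove (c) for $k<N$. They also give

$$\begin{aligned}\ln\mathbb E\,r_k(\xi)^p&=\big[\Phi(\beta_k+p\Delta_k)-\Phi(\beta_k)\big]+p\big[\Phi(\beta_k-\Delta_k)-\Phi(\beta_k)\big]\\&\le2(p^2+p)\delta^2\le1,\end{aligned}$$

because the first-order terms cancel. Markov's inequality yields (a), and Jensen's inequality yields $\mathbb E\,r_k(\xi)\le3$.

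For $k=N$ we have $D_N\le4\delta^2<d$, so $\beta_NR^2\le4\delta^2$. By convexity, $0\le\Phi(0)-\Phi(\beta_N)\le\beta_NR^2/2\le2\delta^2$. It follows that $r_N\le\exp(2\delta^2)\le3$ everywhere. This completes (a) and (c).

In $L^2(\rho_{\beta_{k+1}})$, the difference in (b) equals $\langle\varphi r_k,T^{4p}\bar\psi\rangle$, where $\bar\psi$ is $\psi$ minus its mean. Here $\|\varphi r_k\|^2\le\mathbb E\,r_k(\xi)\le3$ and $\|\bar\psi\|\le1/2$. So (b) follows from Theorem 4.1. □

We compare the algorithm with a Markov chain $(\bar u^k)$ that lies exactly on the path. Let $\bar u^0=u^0$ if $u^0\in K$, and otherwise draw $\bar u^0$ from $\rho_{\beta_0}$. Since $\|g_i\|\le1$, this correction has probability at most $n\exp(-\beta_0/2)\le\eta$.

Given $\bar u^k$, perform the flights of iteration $k$. By (b) with $\varphi=1$, the law of the result is within total variation distance $\eta$ of $\rho_{\beta_{k+1}}$. A maximal coupling corrects the result, with probability at most $\eta$, to a point $\bar u^{k+1}$ of law $\rho_{\beta_{k+1}}$.

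Let $\mathcal E$ be the event that no correction occurs and that $r_k(\bar u^k)\le3$ for all $k$. Using the same random numbers for both processes, we have $u^k=\bar u^k$ for all $k$ on $\mathcal E$, and

$$\Pr(\mathcal E)\ge1-5(N+1)\eta. \tag{4.1}$$

**Proposition 4.2.** *Let the chart be $R$-round, let (3.2) hold, and put $H=\lceil\log_2(R^2/\delta^3)\rceil$. Then $N\le2H\sqrt d/\delta$ and*

$$\mathbb E[\mathrm{cost}\cdot1_{\mathcal E}]=O(Hp^{3/2}Rnd/\delta).$$

**Proof.** For $k<N$, the number $\beta_k$ lies in $(4\delta^2/R^2,4p]$. This range is covered by $H$ intervals $(\beta/2,\beta]$ with $\beta\le4p$. Take one that contains some $\beta_k$ with $k<N$, and put $D=\min(d,\beta R^2)>4\delta^2$. Each iteration starting in this interval multiplies the parameter by at most $1-\delta/\sqrt D$. So there are at most $1+\sqrt D/\delta\le2\sqrt D/\delta$ such iterations. The bound on $N$ follows.

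The law of $\bar u^k$, restricted to $\{r_k\le3\}$, is at most $3\rho_{\beta_{k+1}}$. By (3.1), each of these iterations contributes $O(pnd(1+\beta^{-1/2}))$ to the expectation. Since $\sqrt D\le R\sqrt\beta$, the interval contributes

$$O\big(pnd\,R(\sqrt\beta+1)/\delta\big)=O(p^{3/2}Rnd/\delta).$$

Steps 0 and 3 contribute $O(p\sqrt\kappa Rnd)$, and $\kappa=O(p)$. □

As $\beta$ decreases, the flights become longer but the iterations become fewer. This is why the cost is only linear in $R$.

**Corollary 4.1.** *Given an $R$-round chart and $0<\varepsilon<1/2$, a point whose law is within total variation distance $\varepsilon$ of uniform can be generated in $\tilde O(Rnd)$ expected operations.*

**Proof.** Take $p=\lceil C\ln(nR/\varepsilon)\rceil$ and $\delta=1/(2p)$, where $C$ is a large absolute constant. Then (4.1) is at least $1-\varepsilon/2$, and $\bar u^{N+1}$ is uniform. Apply Proposition 4.2 and Lemma 3.1. □

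**Corollary 4.2.** *Given an $R$-round chart and $0<\varepsilon<1/2$, the volume can be estimated to relative error $\varepsilon$, with probability at least $3/4$, in $\tilde O(Rnd^{1.5}/\varepsilon^2)$ operations.*

**Proof.** Take $p$ as before and $\delta=\varepsilon^2/(p^2\sqrt d)$. For large $C$ we have $H\le p$, and so $(N+1)\delta^2\le3\varepsilon^2/p$.

Let $\bar Y$ be defined like $Y$, from the terms $y_k=\Delta_kq(\bar u^k)$. The initial value of $Y$ differs from $\Phi(\beta_0)$ by $-\ln\Pr\{u^0\in K\}\le2\eta$. Proposition 4.1(c) then gives

$$|\mathbb E\bar Y-\ln\operatorname{vol}K|\le2\eta+2(N+1)\delta^2.$$

By Proposition 2.1(c), $0\le y_k\le Q:=2p(d+2)^2R^2$. For $j<k$, apply Proposition 4.1(b) to iteration $k-1$, with $\varphi(\bar u^{k-1})=\mathbb E[y_j/Q\mid\bar u^{k-1}]$ and $\psi=\Delta_kq/Q$. The Markov property and the bound $\eta$ on the probability of a correction give $|\operatorname{Cov}(y_j,y_k)|\le2\eta Q^2$. Therefore

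$$\operatorname{Var}\bar Y\le4N\delta^2+2N^2Q^2\eta.$$

Both $N$ and $Q$ are bounded by fixed polynomials in $p$, $n$, $R$ and $1/\varepsilon$. For large $C$, the mean square error of $\bar Y$ is thus $O(\varepsilon^2/p)$, and $|\bar Y-\ln\operatorname{vol}K|\le\varepsilon/2$ with probability at least $7/8$. Also $\Pr(\mathcal E)\ge15/16$, and $Y=\bar Y$ on $\mathcal E$. Proposition 4.2 and Lemma 3.1, with tolerance $1/8$, finish the proof. □

We turn to the proof of Theorem 4.1. The first lemma is the usual estimate for the Neumann problem in a convex domain (cf. [10, Chapter 3]). Write $\mathcal Lw=\operatorname{tr}\nabla^2w-\beta u^{\rm T}\nabla w$.

**Lemma 4.1.** *Let $f$ be smooth on $\mathbb R^d$, with $\mathbb E_\beta f=0$. There is $w\in H^2(K)$ such that $\mathcal Lw=-f$ in $K$, $\nu^{\rm T}\nabla w=0$ on $\partial K$, and*

$$\mathbb E_\beta\|\nabla w\|^2\le C_\beta\|f\|^2,\qquad\mathbb E_\beta\|\nabla^2w\|_F^2\le\|f\|^2.$$

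**Proof.** Extend $\rho_\beta$ to $\mathbb R^d$ by its formula. Choose smooth convex bodies $K_j$ decreasing to $K$. Let $a_j$ be the mean of $f$ over $K_j$ with weight $\rho_\beta$, so that $a_j\to0$. Let $w_j$ be the smooth solution, of weighted mean zero, of $\mathcal Lw_j=a_j-f$ in $K_j$ with vanishing normal derivative.

Integrate the identity

$$\tfrac12\mathcal L\|\nabla w_j\|^2=\|\nabla^2w_j\|_F^2+\beta\|\nabla w_j\|^2+\nabla w_j^{\rm T}\nabla\mathcal Lw_j$$

against $\rho_\beta$. The left side becomes the boundary integral of $-\mathrm{II}(\nabla w_j,\nabla w_j)\rho_\beta$, where $\mathrm{II}$ is the second fundamental form. This is nonpositive by convexity. Integrating the last term by parts, we obtain

$$\int_{K_j}\|\nabla^2w_j\|_F^2\,\rho_\beta\le\int_{K_j}(f-a_j)^2\rho_\beta.$$

Proposition 2.1(a) and (b) hold for every convex body, so the Poincaré constants of the $K_j$ are bounded. The norms of the $w_j$ in $H^2(K_j)$ are therefore bounded. A subsequence converges weakly in $H^2(K)$ to some $w$, which inherits the bound on the Hessian.

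For smooth $\psi$ we have $\int_{K_j}\nabla w_j^{\rm T}\nabla\psi\,\rho_\beta=\int_{K_j}(f-a_j)\psi\rho_\beta$. The integrals over $K_j\setminus K$ tend to zero by the Cauchy–Schwarz inequality. Hence

$$\mathbb E_\beta\nabla w^{\rm T}\nabla\psi=\mathbb E_\beta f\psi$$

for smooth $\psi$, and by density for all $\psi\in H^1(K)$. Green's formula gives the equation and the boundary condition. Taking $\psi=w$ and using the definition of $C_\beta$ gives the bound on the gradient. □

By Proposition 2.3, composition with the billiard flow is a unitary group $U_t$ on $L^2(\Omega)$. It is strongly continuous, because the flow is measurable and the space is separable. By Stone's theorem, $U_t=\exp(\mathrm it\Theta)$ with $\Theta$ self-adjoint.

**Lemma 4.2.** *With $w$ as in Lemma 4.1, the function $h=v^{\rm T}\nabla w$ lies in the domain of $\Theta$, and $\mathrm i\Theta h=h'$, where*

$$h'=v^{\rm T}(\nabla^2w)v-\beta u^{\rm T}\nabla w.$$

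**Proof.** Choose functions $w_j$, smooth on $\mathbb R^d$, that converge to $w$ in $H^2(K)$. Form $h_j$ and $h_j'$ from them in the same way. Along almost every trajectory,

$$U_th_j-h_j=\int_0^tU_sh_j'\,ds+(\text{sum of the jumps of }h_j\text{ at collisions}).$$

By (2.3), a jump has absolute value $2|v^{\rm T}\nu|\,|\nu^{\rm T}\nabla w_j|$. By Proposition 2.3, the sum of these values has expectation $t\int_{\partial K}|\nu^{\rm T}\nabla w_j|\rho_\beta\,da$. This tends to zero by the trace theorem and the boundary condition on $w$.

Passing to the limit in $L^1(\Omega)$ gives $U_th-h=\int_0^tU_sh'\,ds$. Since $h$ and $h'$ belong to $L^2(\Omega)$, the lemma follows. □

**Proof of Theorem 4.1.** Regard functions on $K$ as functions on $\Omega$ that do not depend on $v$. For two such functions, reversibility gives $\langle f_1,U_tf_2\rangle=\langle f_1,U_{-t}f_2\rangle$. Therefore

$$\langle f_1,Tf_2\rangle=\int_0^\infty\tau^{-1}\exp(-t/\tau)\,\langle f_1,\cos(t\Theta)f_2\rangle\,dt=\langle f_1,(I+\tau^2\Theta^2)^{-1}f_2\rangle.$$

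So $T$ is self-adjoint and positive semidefinite, and

$$\langle f,f-Tf\rangle=\|\tau\Theta(I+\tau^2\Theta^2)^{-1/2}f\|^2. \tag{4.2}$$

Let $f$ be smooth with mean zero, and take $h$ and $h'$ from Lemma 4.2. For fixed $u$ and Gaussian $v$, the function $h'$ has mean $\mathcal Lw=-f$ and variance $2\|\nabla^2w\|_F^2$. Lemma 4.1 now gives

$$\langle f,h'\rangle=-\|f\|^2,\qquad\|h'\|^2\le3\|f\|^2,\qquad\|h\|^2\le\tau^2\|f\|^2.$$

By the Cauchy–Schwarz inequality and (4.2),

$$\begin{aligned}\|f\|^4=|\langle f,\Theta h\rangle|^2&\le\langle f,f-Tf\rangle\,\|\tau^{-1}(I+\tau^2\Theta^2)^{1/2}h\|^2\\&=\langle f,f-Tf\rangle\,\big(\tau^{-2}\|h\|^2+\|h'\|^2\big)\\&\le4\|f\|^2\,\langle f,f-Tf\rangle.\end{aligned}$$

Thus $0\le\langle f,Tf\rangle\le\frac34\|f\|^2$. By density this holds for every $f$ of mean zero. Since $T$ is self-adjoint and fixes the constants, the theorem follows. □

## 5. Initialization of the algorithm

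It remains to construct a chart with small $R$. We prove the following result.

**Theorem 5.1.** *Let Assumption 2.1 hold, let $A$ and $b$ be integral of size $L$, and let $0<\varepsilon,\zeta<1/2$. In $O(n^3L)+\tilde O(n^2d)$ expected operations one can find, with probability at least $1-\zeta$, a chart satisfying*

$$\|g_i\|\le1\ \text{ for all }i,\qquad S\preceq144I. \tag{5.1}$$

*Given such a chart, the following hold.*

(a) *A point within total variation distance $\varepsilon$ of uniform on $P$ can be generated in $\tilde O(nd^{1.5})$ expected operations. Repeated calls are independent.*

(b) *For every $J\ge1$, a sequence of $J$ points can be generated in $\tilde O(nd^{1.5}+Jnd)$ expected operations. Its joint law is within total variation distance $\varepsilon$ of that of a stationary Markov chain with uniform marginals. In that chain, square integrable functions of the first $j$ points and of the remaining points have correlation at most $\varepsilon$, for every $j$.*

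(c) *The volume of $P$ can be estimated to relative error $\varepsilon$, with probability at least $1-\zeta$, in $\tilde O(nd^2/\varepsilon^2)$ operations.*

The construction has three stages. The first is deterministic, and is the only one in which $L$ appears. We take $L=L(A,b,0)$ as defined in [23]. By that definition and Cramer's rule, $2^L\ge2(n+1)$, and every nonzero coordinate of a vertex of $P$ lies in $[2^{-L},2^L]$.

**Lemma 5.1.** *An $11n$-round Dikin chart can be computed in $O(n^3L)$ operations.*

**Proof.** Let $\alpha=2^{4L}$ and $\lambda=2^{2L}$. For $c=0$, the augmented problem of [23, Section 5] is

$$\min\{\alpha\lambda t;\ Ax+(b-\lambda Ae)t=b,\ e^{\rm T}x+s=\lambda(n+1),\ (x,s,t)\ge0\}.$$

It has an explicit central point with parameter $\alpha\lambda$. From that point, the algorithm of [23, 24] reaches in $O(n^3L)$ operations an interior feasible primal-dual pair with duality gap at most $1$, whose $n+2$ complementary products lie in $[\mu/2,3\mu/2]$ for some $\mu>0$. Let $(\hat x,\hat s,\hat t)$ be its primal part, and let $\hat z$ be the dual slack of the variables $x$.

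Every $x\in P$ extends, with $t=0$, to an optimal solution of the augmented problem. Its duality gap with the computed dual solution is at most that of the computed pair. Hence $x^{\rm T}\hat z\le3(n+2)\mu/2$. Since $\hat z_i\ge\mu/(2\hat x_i)$, we obtain

$$\sum_ix_i/\hat x_i\le3(n+2)\quad\text{for all }x\in P.$$

Choosing a vertex with $x_i>0$ gives $\hat x_i\ge2^{-L}/(3n+6)$. The optimal value is zero, so $\lambda\hat t\le1/\alpha\le\hat x_i/2$. The point

$$x^0=(\hat x-\lambda\hat te)/(1-\hat t)$$

therefore satisfies $Ax^0=b$ and $x^0\ge\hat x/2$. By (2.1), in the Dikin chart at $x^0$ every $u\in K$ has $\|u\|\le6(n+2)+\sqrt n\le11n$, as $n\ge3$. Forming the chart takes $O(n^3)$ operations. □

From now on let $p=\lceil C\ln(n/\zeta)\rceil$ with $C$ a large absolute constant, and let $\eta=\exp(-p)$. The second stage moves the origin.

**Lemma 5.2.** *Let $\bar x$ be the average of $16p$ independent uniform points of $P$. With probability at least $1-n\eta$, the Dikin chart at $\bar x$ satisfies*

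$$g_i^{\rm T}Sg_i\le9\ \text{ for all }i,\qquad\operatorname{tr}S\le9n. \tag{5.2}$$

**Proof.** Fix $i$ and put $\xi=x_i/\mathbb E_0x_i$. Proposition 2.1(d) and the inequality $\exp(-y)\le1-y+y^2/2$ for $y\ge0$ give $\mathbb E_0\exp(-\xi/4)\le\exp(-3/16)$. By Markov's inequality, $\bar x_i<\frac12\mathbb E_0x_i$ has probability at most $\exp(2p-3p)=\eta$.

If this happens for no $i$, then

$$g_i^{\rm T}Sg_i=\mathbb E_0(1-x_i/\bar x_i)^2\le1+\mathbb E_0x_i^2/\bar x_i^2\le9.$$

Summing over $i$ and using (2.1) gives the bound on the trace. □

The third stage halves the bound on $\|S\|$ repeatedly. While this bound is large the flights are long, but few of them are needed. The next lemma uses the standard Golden–Thompson argument for matrix concentration. See [19] for general results on estimating covariances from a Markov chain.

**Lemma 5.3.** *Let a chart satisfy $\operatorname{tr}S\le9n$, $\|g_i\|\le12$ and $S\preceq\Lambda I$, where $2\le\Lambda\le18n$. From one uniform point, one can compute in $\tilde O(n^2d)$ expected operations a matrix $\hat S\succeq0$ such that $\|\hat S-S\|\le\Lambda/p$ with probability $1-O(p^5n^2\eta)$.*

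**Proof.** Put $\Gamma=9np^2$. Let $B(u)=uu^{\rm T}$ if $\|u\|^2\le\Gamma$, and $B(u)=0$ otherwise. Put $\bar B=\mathbb E_0B$. By Proposition 2.1(c),

$$\|S-\bar B\|\le9n(d+2)^2\exp(1-p)\le\Lambda/(2p).$$

Let $J=\lceil16p^3\Gamma/\Lambda\rceil$. Starting at the given point $\xi_0$, generate $\xi_1,\dots,\xi_J$, each from its predecessor by $8p$ successive $(0,\sqrt{\kappa\Lambda})$-flights. Let $\hat S$ be the average of $B(\xi_1),\dots,B(\xi_J)$. By (3.1), the expected cost is $O(Jpnd\sqrt{\kappa\Lambda})=\tilde O(n^2d)$.

Fix a sign, and put

$$V=\pm(B-\bar B),\qquad\theta=\frac1{4p\Gamma},\qquad a=\frac{J\Lambda}{16p^2\Gamma}\in[p,p+1].$$

Then $\|V\|\le\Gamma$ and $\mathbb E_0V^2\preceq\Gamma\Lambda I$. It follows that

$$\mathbb E_0\exp(\theta V)\preceq(1+a/J)I,\qquad\|\exp(\theta V)\|_F\le2\sqrt d.$$

Let $\Psi_j=\exp(\theta\sum_{i=1}^jV(\xi_i))$. Let $t_j$ be the process $\operatorname{tr}\Psi_j$, stopped when it first exceeds $\exp(2a)$. If it has not stopped by time $j$, then $\|\Psi_j\|_F\le\exp(2a)$, and the Golden–Thompson inequality gives

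$$t_{j+1}\le\operatorname{tr}\big(\Psi_j\exp(\theta V(\xi_{j+1}))\big).$$

Apply Theorem 4.1 to each entry of $\exp(\theta V)$. The conditional mean of $\exp(\theta V(\xi_{j+1}))$ given the past differs from its stationary mean by a matrix of expected Frobenius norm at most $2\sqrt d\,\eta^2$. Consequently

$$\mathbb E\,t_{j+1}\le(1+a/J)\,\mathbb E\,t_j+2\sqrt d\,\eta^2\exp(2a).$$

Since $t_0=d$, the probability of stopping by time $J$ is at most

$$\exp(-2a)\,\mathbb E\,t_J\le d\exp(-a)+2J\sqrt d\,\eta^2\exp(a)\le(d+6J\sqrt d)\,\eta.$$

If the process does not stop, the largest eigenvalue of $\pm(\hat S-\bar B)$ is at most $2a/(\theta J)=\Lambda/(2p)$. Taking both signs proves the lemma. □

**Proof of Theorem 5.1.** Compute the chart of Lemma 5.1. By Corollary 4.1, we can draw $17p$ independent points, each within total variation distance $\eta$ of uniform, in $\tilde O(n^2d)$ expected operations. Outside an event of probability $17p\eta$, they coincide with independent, exactly uniform points. We argue with the latter.

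Use $16p$ of the points in Lemma 5.2. A basis of the null space of $A$ is already known, so the new chart costs $O(n^2d)$ operations. Let $\Lambda$ be the power of two in $[9n,18n)$, so that $S\preceq\Lambda I$.

While $\Lambda\ge2$, perform the following round. Compute $\hat S$ by Lemma 5.3 from an unused point, and form the Cholesky factorization

$$M=I+\frac2\Lambda\hat S=EE^{\rm T}.$$

Replace $G$ by $GE$, recompute $GG^{\rm T}$, and halve $\Lambda$. There are at most $p$ rounds.

Suppose that the estimates obtained so far are accurate. A round replaces $S$ by $E^{-1}SE^{-\rm T}$. Since

$$S\preceq\hat S+(\Lambda/p)I\preceq(\Lambda/2)M,$$

the relation $S\preceq\Lambda I$ holds again after the round. The numbers $g_i^{\rm T}Sg_i$ do not change, and $\operatorname{tr}S$ does not increase because $M\succeq I$. Thus (5.2) is preserved. The new squared length of row $i$ is

$$g_i^{\rm T}Mg_i\le(1+2/p)\|g_i\|^2+18/\Lambda.$$

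The terms $18/\Lambda$ sum to at most $18$ over all rounds. Hence $\|g_i\|^2\le19\exp(2)<144$ throughout, and Lemma 5.3 remains applicable. At the end $S\preceq I$, and dividing $G$ by $12$ gives (5.1).

The total probability of failure is $O(p^6n^2\eta)\le\zeta/2$. On the complementary event, the expected cost of the random stages is $\tilde O(n^2d)$. Lemma 3.1 gives the first assertion.

A chart satisfying (5.1) is $12\sqrt d$-round. So (a) follows from Corollary 4.1. Statement (c) follows from Corollary 4.2 by taking the median of $O(\log(1/\zeta))$ independent estimates.

For (b), draw the first point by (a) with tolerance $\varepsilon/2$. Obtain each further point by $\lceil4\ln(1/\varepsilon)\rceil$ successive $(0,12\sqrt\kappa)$-flights. If the first point is exactly uniform, this chain is stationary, and by (3.1) each transition has expected cost $\tilde O(nd)$. By Theorem 4.1, a transition contracts functions of mean zero by a factor $\varepsilon$. The Markov property turns this into the stated bound on correlations. Finally, couple the first point with a uniform one and apply Lemma 3.1. □

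## 6. Remarks

All bounds count operations on exact real numbers. We have not determined the precision that the billiard requires, and we make no claim about bit complexity. The points in Theorem 5.1(b) are nearly uncorrelated, but we do not claim that their joint law is close to a product in total variation. Part (a) provides independent points at an extra factor $\sqrt d$.

The cubic bound does not depend on Klartag's theorem. In Step 3 of Algorithm 3.1, the older estimate $C_0=O(\operatorname{tr}S)$ of [14] suffices. Lemmas 5.1 and 5.2 then give a $3\sqrt n$-round chart, and Corollary 4.2 gives the volume in $O(n^3L)+\tilde O(n^3/\varepsilon^2)$ operations. After the linear program has been solved, this version uses only two projection matrices. No part of the paper uses fast matrix multiplication.

The improvement over earlier bounds is clearest when $n$ and $d$ are comparable. When $n$ is a high power of $d$, the initialization dominates, and the method of [13] can be faster. It remains open here whether the term $\tilde O(n^2d)$ can be reduced to $\tilde O(nd^2)$.

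## References

[1] L. Berwald, "Verallgemeinerung eines Mittelwertsatzes von J. Favard für positive konkave Funktionen," *Acta Mathematica* 79 (1947) 17–37.

[2] H.J. Brascamp and E.H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *Journal of Functional Analysis* 22 (1976) 366–389.

[3] A. Chalkis, V. Fisikopoulos, E. Tsigaridas and H. Zafeiropoulos, "Geometric algorithms for sampling the flux space of metabolic networks," *Symposium on Computational Geometry* (2021).

[4] A. Chevallier, S. Pion and F. Cazals, "Improved polytope volume calculations based on Hamiltonian Monte Carlo with boundary reflections and sweet arithmetics," *Journal of Computational Geometry* 13 (2022).

[5] I.P. Cornfeld, S.V. Fomin and Ya.G. Sinai, *Ergodic Theory* (Springer, New York, 1982).

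[6] B. Cousins and S. Vempala, "Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume," *SIAM Journal on Computing* 47 (2018) 1237–1273.

[7] M. Dyer, A. Frieze and R. Kannan, "A random polynomial-time algorithm for approximating the volume of convex bodies," *Journal of the ACM* 38 (1991) 1–17.

[8] A. Eberle and F. Lörler, "Space-time divergence lemmas and optimal non-reversible lifts of diffusions on Riemannian manifolds with boundary," preprint (2024).

[9] K. Gatmiry, J. Kelner and S.S. Vempala, "Sampling with barriers: faster mixing via Lewis weights," arXiv:2303.00480 (2023).

[10] P. Grisvard, *Elliptic Problems in Nonsmooth Domains* (Pitman, Boston, 1985).

[11] E. Gryazina and B. Polyak, "Random sampling: billiard walk algorithm," *European Journal of Operational Research* 238 (2014) 497–504.

[12] A. Gu, B. Shi, K. Tian and H. Yang, "Polytope sampling at the speed of isoperimetry," arXiv:2610.23775 (2026).

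[13] H. Jia, A. Laddha, Y.T. Lee and S.S. Vempala, "Reducing isotropy and volume to KLS: faster rounding and volume algorithms," arXiv:2008.02146, revised version.

[14] R. Kannan, L. Lovász and M. Simonovits, "Isoperimetric problems for convex bodies and a localization lemma," *Discrete and Computational Geometry* 13 (1995) 541–559.

[15] R. Kannan and H. Narayanan, "Random walks on polytopes and an affine interior point method for linear programming," *Mathematics of Operations Research* 37 (2012) 1–20.

[16] B. Klartag, "Logarithmic bounds for isoperimetry and slices of convex sets," *Ars Inveniendi Analytica* (2023), Paper 4.

[17] Y. Kook, "Beyond the $d^{2.5}$-mixing bound for Dikin walks on polytopes," arXiv:2607.13943 (2026).

[18] Y. Kook and S.S. Vempala, "Faster logconcave sampling from a cold start in high dimension," preprint (2025).

[19] Y. Kook and M.S. Zhang, "Covariance estimation using Markov chain Monte Carlo," preprint (2024).

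[20] Y.T. Lee and S.S. Vempala, "Convergence rate of Riemannian Hamiltonian Monte Carlo and faster polytope volume computation," *ACM Symposium on Theory of Computing* (2018).

[21] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures and Algorithms* 30 (2007) 307–358.

[22] O. Mangoubi and N.K. Vishnoi, "Faster polytope rounding, sampling, and volume computation via a sub-linear ball walk," *IEEE Symposium on Foundations of Computer Science* (2019).

[23] R.D.C. Monteiro and I. Adler, "Interior path following primal-dual algorithms. Part I: Linear programming," *Mathematical Programming* 44 (1989) 27–41.

[24] R.D.C. Monteiro and I. Adler, "Interior path following primal-dual algorithms. Part II: Convex quadratic programming," *Mathematical Programming* 44 (1989) 43–66.

[25] A. Pakman and L. Paninski, "Exact Hamiltonian Monte Carlo for truncated multivariate Gaussians," *Journal of Computational and Graphical Statistics* 23 (2014) 518–542.
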